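# FINITELY MANY RANDOM PROJECTIONS OF A MEASURE OF DIMENSION GREATER THAN $d-1$ ARE PROJECTIONS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a Borel probability measure on $\mathbb R^d$, $d\ge2$, that gives no mass to sets of Hausdorff dimension at most $d-1$. We prove that, for every $k$ and almost every choice of $k$ lines, some absolutely continuous probability measure has exactly the same projections as $P$ onto these lines. The number $d-1$ cannot be lowered. It follows that a planar distribution of dimension greater than one is almost surely not determined by any finite number of random projections, and that one is the critical value. We give an application to Kolmogorov–Smirnov tests based on random projections.

## 1. Introduction

Say that a set of directions *determines* a probability measure $P$ on $\mathbb R^d$ if no other probability measure has the same one-dimensional projections in those directions. By the Cramér–Wold theorem [3], the set of all directions always does. Our concern is whether finitely many random directions can be enough.

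Infinite sets are well understood for measures with light tails. In the plane, any infinite set of lines determines a measure with compact support (Rényi [14]), or one satisfying the Carleman condition (Gilbert [6]); see also [2]. Cuesta-Albertos, Fraiman and Ransford [4] showed that in $\mathbb R^d$ the right requirement is that the directions lie in no projective hypersurface. They deduced that one random direction distinguishes such a $P$ from any alternative fixed in advance.

No finite set determines every measure, but a finite set may determine a particular one. This happens for finitely supported measures (Rényi [14], Heppes [9]), which can almost surely be recovered from $d+1$ random directions (Tanguy, Flamary and Delon [15]). There are related results for measures on quadrics [7]. These measures are all thin. At the other extreme, a measure with a density is never determined by finitely many projections; see Gutmann, Kemperman, Reeds and Shepp [8] for a strong form of this fact.

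What happens to the singular measures in between? By the theorem of Marstrand [12] and Kaufman [10], almost every projection of a measure of dimension greater than one is absolutely continuous. Barański, Gutman and Śpiewak [1, Proposition 1.4] showed that almost no projection is injective on a set of full measure. Both results concern one direction at a time. They leave open whether many projections, taken together, identify the measure, or at least reveal that it is singular.

In §3 we show that, above dimension $d-1$, they do neither: finitely many random projections are almost surely the projections of one and the same density. No regularity, self-similarity or moment condition is assumed. In the plane, this shows that finite determination by random directions fails for every measure of dimension greater than one, whereas a routine count shows that it holds below packing dimension one. For $d\ge3$ we prove failure above dimension two, and we do not settle the range between one and two.

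The two main steps of the proof occupy §4 and §5. In §6 we apply the result to the goodness-of-fit tests of [4].

## 2. Preliminaries

We first fix notation and record three lemmas.

Throughout, $d\ge2$. A direction is a unit vector $\theta$. We write $d\theta$ for the uniform probability on the sphere, and "almost every" refers to this measure and its powers. For a finite signed measure $\mu$, we write $\|\mu\|$ for its total variation and $\mu_\theta$ for its image under $x\mapsto\langle x,\theta\rangle$. Absolutely continuous measures are identified with their densities, and $|E|$ denotes Lebesgue measure. A compactly supported $\mu$ is *$L$-null* if it annihilates the polynomials of degree at most $L$. Its projections are then $L$-null too.

For $d-1<s\le d$, let $\mathcal F(s,A)$ be the set of probability measures $\nu$ on $[0,1]^d$ such that $\nu(B(x,t))\le At^s$ for all open balls. This set is weakly compact. Its members vanish on sets of dimension at most $d-1$, in particular on Lipschitz graphs and on zero sets of non-zero polynomials.

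The first lemma is Kaufman's estimate [10].

**Lemma 2.1.** *Let $1<s\le d$ and $0<\gamma<\min(1,(s-1)/2)$, and put*
$$[p]:=\|p\|_2+\sup_{h\ne0}|h|^{-\gamma}\|p(\cdot+h)-p\|_2 .$$
*If $\mu$ is a positive measure on $B(0,A)$ with $\mu(B(x,t))\le At^s$ for all balls, then $\mu_\theta\in L^2$ for almost every $\theta$, and $\int[\mu_\theta]^2d\theta\le C(d,s,\gamma,A)$.*

*Proof.* We have $[p]^2\le C\int|\widehat p(t)|^2(1+|t|^{2\gamma})\,dt$. Using polar coordinates and the Fourier formula for energies [13, Lemma 12.12], we bound the integral in the statement by
$$C\iint\bigl(|x-y|^{-1}+|x-y|^{-1-2\gamma}\bigr)\,d\mu(x)\,d\mu(y).$$
This is bounded because $1+2\gamma<s$. □

**Lemma 2.2.** *Let $\mathcal K$ be a weakly compact family of non-zero positive measures on a compact set, each vanishing on zero sets of non-zero polynomials. Given $\mu\in\mathcal K$ and numbers $(b_a)_{|a|\le L}$, there is a unique polynomial $q$ of degree at most $L$ with $\int x^aq\,d\mu=b_a$ for all $a$. Its coefficients are at most $C(\mathcal K,L)\max|b_a|$ in modulus.*

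*Proof.* The Gram matrix of the monomials is invertible and depends continuously on $\mu$. □

The lemma applies uniformly to restrictions of members of $\mathcal F(s,A)$ whose mass is bounded below, and likewise to restrictions of Lebesgue measure on a ball. Rescaling gives the following. If $J$ is an interval, $F\subset J$, $|F|\ge|J|/4$ and $g\in L^1(J)$, then there is a polynomial $q$ such that
$$q1_F-g\ \text{ is $L$-null},\qquad \sup_J|q|\le C\|g\|/|J|. \tag{1}$$
If instead $g$ is carried by an interval of length $b$ containing $J$, and $|J|\le1$, then the bound becomes $C_b\|g\|\,|J|^{-L-1}$.

The last lemma locates scales at which a measure can be magnified. Fix $s'\in(d-1,s)$ and $\nu\in\mathcal F(s,A)$. Let $\Delta_n(x)$ be the dyadic cube of level $n$ (side $2^{-n}$) containing $x$, and set
$$X_n:=\{x:\nu(\Delta_m(x))\le2^{-(m-n)s'}\nu(\Delta_n(x))\text{ for all }m\ge n\}.$$
If $Y$ is a subset of a cube $T$, the *blow-up* of $\nu|_Y$ is obtained by normalizing it and mapping $T$ homothetically onto the unit cube. When $T$ has level $n$, covering balls by dyadic cubes gives
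$$Y\subset X_n\cap T,\ \ \nu(Y)\ge c\,\nu(T)>0\quad\Longrightarrow\quad\text{the blow-up lies in }\mathcal F(s',8^d/c). \tag{2}$$

**Lemma 2.3.** *There is $c_0=c_0(d,s,s')>0$ with the following property. For each $J\ge1$ there is $J'$, and for each $J,A,N_0$ there is $N_1$, such that every $\nu\in\mathcal F(s,A)$ admits levels $N_0\le n<n'\le N_1$ with*
$$J\le n'-n\le J'\qquad\text{and}\qquad\nu(X_n\cap X_{n'})\ge c_0 .$$

*Proof.* Put $\psi_n:=\sup_{m\ge n}2^{ms'}\nu(\Delta_m)$ and $Y_n:=\log(\nu(\Delta_n)/\nu(\Delta_{n+1}))$. Then $\log(\psi_n/\psi_{n+1})\le Y_n1_{X_n}$, while $\psi_0\ge1$ and $\psi_N\le CA2^{-N(s-s')}$. Also $\nu(Y_n>u)\le2^de^{-u}$. Summing, integrating and applying the Cauchy–Schwarz inequality, we get
$$N(s-s')\log2-\log(CA)\le C\sum_{n<N}\nu(X_n)^{1/2},\qquad C=C(d).$$
Hence, for large $N$, at least $cN$ of the indices $n<N$ satisfy $\nu(X_n)\ge c$, where $c=c(d,s,s')>0$.

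Let $m:=\lceil2/c\rceil$ and $J':=\lceil4mJ/c\rceil$. If $N$ is large in terms of $J,A,N_0$, then some block of at most $J'$ consecutive integers in $[N_0,N)$ contains $m$ such indices at mutual distance at least $J$. The measures of the corresponding sets add up to at least $2$, so two of them intersect in measure at least $c_0:=m^{-2}$. □

## 3. A density with the same projections

Here is our main result.

**Theorem 3.1.** *Let $P$ be a Borel probability measure on $\mathbb R^d$, where $d\ge2$, and let $k\ge1$. Assume that $P(F)=0$ for every Borel set $F$ of Hausdorff dimension at most $d-1$. Then, for almost every $(\theta_1,\dots,\theta_k)$, there is a probability measure $Q$ on $\mathbb R^d$ such that:*

- *$Q$ is absolutely continuous;*
- *$Q_{\theta_i}=P_{\theta_i}$ for $i=1,\dots,k$.*

**Remarks.** (i) In the plane, the hypothesis holds, for example, for the natural measure on the Sierpiński triangle and for the product of two middle-third Cantor measures.

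(ii) For $k\le d$, the theorem follows from Lemma 2.1 by taking independent coordinates. For $k>d$ the projections constrain one another, and $Q$ must also avoid every gap in each of them. These gaps can be dense.

(iii) Exceptional directions cannot be avoided, as the coordinate axes show for the product in (i). Nor can $k$ be infinite, since an infinite random sequence of directions is dense and determines $P$.

(iv) The value $d-1$ is sharp; see Example 3.4.

The plan is to replace a piece of $P$ by a mixture of balls, whose projections can be adjusted one direction at a time.

Fix an integer $L\ge0$ and a number $\varepsilon>0$. For a closed ball $D$, let $U_D$ be the uniform probability on $D$. A positive measure $m$ is *admissible* for $(D,\theta)$ if it is carried by the projection of $D$, and $m-(U_D)_\theta$ is $L$-null and has norm at most $\varepsilon$.

A *mixture* is a finite sum $R=\sum a_DU_D$ with weights $a_D\ge0$, repetitions being allowed. A measure $\mu$ *matches* $R$ in the direction $\theta$ if $\mu_\theta=\sum a_Dm_D$, with each $m_D$ admissible for $(D,\theta)$. Matching is preserved by positive linear combinations and by homotheties.

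Directions are *$\alpha$-separated* if $|\langle\theta_i,\theta_j\rangle|\le1-\alpha$ for $i\ne j$.

**Proposition 3.2.** *Let $k\ge2$, $0<\alpha<1$ and $L=k-2$. There is $\varepsilon>0$ with the following property. If $\theta_1,\dots,\theta_k$ are $\alpha$-separated, and $m_i$ is an admissible density for $(D,\theta_i)$ for each $i$, then some non-negative $f\in L^1(\mathbb R^d)$ satisfies $f_{\theta_i}=m_i$ for all $i$.*

Let $C\ge1$ and $M\ge L$ be integers. A *$(C,M)$-model* of $\nu$ for $\theta_1,\dots,\theta_k$ is a pair $(\mu,R)$ of the following kind. The mixture $R$ has mass one and consists of at most $C$ balls, of radius at least $1/C$, contained in $\overline B(0,C)$. Moreover, for every Borel set $E$ with $\nu(E^c)\le1/C$, there is a measure $\mu^E$ such that:

- (M1) $0\le\mu^E\le C\nu|_E$ and $\|\mu^E-\mu\|\le C\nu(E^c)$;
- (M2) $\mu^E-R$ is $M$-null;
- (M3) $\mu^E$ matches $R$ in each direction $\theta_i$.

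For fixed $\nu,C,M$, the set of all such $(\theta_1,\dots,\theta_k,\mu,R)$ is compact. Indeed, for each fixed $E$, all the conditions pass to weak limits of $\mu^E$ and of the admissible measures. So the tuples admitting a model form a closed set, on which a model can be chosen in a Borel manner [11, §12.C].

**Proposition 3.3.** *Fix $L$ and $\varepsilon$. Given $k\ge0$, $s\in(d-1,d]$, $A$, $M\ge L$ and $\eta>0$, there is $C$ such that each $\nu\in\mathcal F(s,A)$ has a $(C,M)$-model for all $(\theta_1,\dots,\theta_k)$ outside a set of measure at most $\eta$.*

We prove the propositions in §4 and §5 respectively.

*Proof of Theorem 3.1.* The points at which the lower local dimension of $P$ is at most $d-1$ form a set of dimension at most $d-1$ [5, Chapter 10]. So $P$ is a countable sum of measures each of which, up to normalization and a homothety, lies in some $\mathcal F(s,A)$ with $s>d-1$. We may therefore assume that $P=\nu\in\mathcal F(s,A)$. We may also assume that $k\ge2$, that the directions are $\alpha$-separated for a fixed $\alpha$, and that each $\nu_{\theta_i}$ has a density. Take $L,\varepsilon$ from Proposition 3.2, and fix $s'\in(d-1,s)$.

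Let $S$ be a dyadic cube with $\nu(S)>0$. By Lemma 2.3, applied to the blow-up of $\nu|_S$, we have $\nu(X_n\cap S)\ge c_0\nu(S)$ for infinitely many $n$. For such $n$, the cubes $T\subset S$ of level $n$ with $\nu(X_n\cap T)\ge c_0\nu(T)/2>0$ have total mass at least $c_0\nu(S)/2$. By (2), the blow-ups $\nu_T$ of $\nu|_{X_n\cap T}$ all lie in one class $\mathcal F(s',A')$.

Given $\eta$, take $C$ from Proposition 3.3 for this class, with $M=L$. By Markov's inequality, outside a set of tuples of measure $2\eta$,
$$\text{the cubes $T$ for which $\nu_T$ has a $(C,L)$-model have total mass at least }c_0\nu(S)/4. \tag{3}$$
By Fatou's lemma, (3) holds for infinitely many $n$ outside a set of measure $2\eta$. Let $\eta\to0$. Almost every tuple then has the property that, for every $S$, there is a $C$ for which (3) holds infinitely often. Fix such a tuple.

Call a measure *replaceable* if its $k$ projections are those of a non-negative integrable function. We claim that, whenever $\nu(E)>0$, there is a non-zero replaceable measure dominated by $\nu|_E$.

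Choose $S$ with $\nu(S\setminus E)<c_0\nu(S)/4$, and take the corresponding $C$. By martingale convergence, the total mass of the level-$n$ cubes $T\subset S$ with $\nu(T\setminus E)>c_0\nu(T)/(2C)$ tends to $\nu(S\setminus E)$. So, by (3), some $\nu_T$ has a model and gives mass at most $1/C$ to the image of $E^c$. This yields a non-zero measure, dominated by a multiple of $\nu|_E$, that matches a mixture in all $k$ directions. The admissible measures of positive weight are densities, because the $\nu_{\theta_i}$ are. Applying Proposition 3.2 to each ball proves the claim.

Finally, choose replaceable measures $\mu_n\le\nu-\sum_{j<n}\mu_j$ successively, each with at least half the supremum of the available masses. Their sum is replaceable, and $\|\mu_n\|\to0$. Write the remainder as $h\nu$. If it were non-zero, the claim applied to a set $\{h\ge c\}$ would give a fixed non-zero measure available at every stage, which is impossible. So $\nu$ is replaceable. □

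**Example 3.4.** *Let $P$ be uniform on $[0,1]^{d-1}\times\{0\}$, and let $k\ge d(d+1)/2$. For almost every tuple, every $Q$ with the same $k$ projections is carried by the hyperplane $x_d=0$. If $d=2$, then $Q=P$.*

*Proof.* The forms $\langle x,\theta_i\rangle^2$ almost surely span all quadratic forms, so $\int x_d^2\,dQ=0$. If $d=2$, then $\langle\cdot,\theta_1\rangle$ is almost surely injective on the line $x_2=0$. □

We turn to the question of determination.

**Corollary 3.5.** *Let $P$ be a Borel probability measure on $\mathbb R^2$ that is not concentrated on a set of Hausdorff dimension at most one. Then, for every $k$, almost no $k$-tuple of directions determines $P$.*

*Proof.* Some non-zero restriction of $P$ vanishes on all sets of dimension at most one. By Theorem 3.1, almost surely there is a $Q$ with the same projections as $P$ such that $Q\ge c1_F$, where $c>0$ and $F$ is bounded with $|F|>0$.

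Choose non-zero vectors $v_i\perp\theta_i$ so short that the set $F'$ of those $x$ with $x+\sum_{i\in I}v_i\in F$ for all $I\subset\{1,\dots,k\}$ has positive measure. Form the classical switching component
$$g:=(\delta_0-\delta_{v_1})*\dots*(\delta_0-\delta_{v_k})*1_{F'} .$$
Then $|g|\le2^k1_F$ and $g_{\theta_i}=0$ for all $i$. Also $g\ne0$, as its Fourier transform shows. So $Q$ and $Q+2^{-k}cg$ are distinct probability measures with the same projections as $P$. □

The next two propositions complete the picture. For the first we claim no novelty of method: it is the usual transversality count (compare [1, 15]), included to show that the threshold in Corollary 3.5 is correctly placed.

**Proposition 3.6.** *Let $P$ be a probability measure on $\mathbb R^d$ concentrated on a set of packing dimension less than one. If $k$ is large enough, then almost every $k$-tuple determines $P$.*

*Proof.* The measure is carried by an increasing union $F$ of compact sets $F_m$ of upper box dimension less than some $s<1$. Take $k$ with $(k-1)(1-s)>d-1$. Let $Z\supset F$ be the set of $y$ such that $\langle y,\theta_i\rangle\in\langle F,\theta_i\rangle$ for all $i$.

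Fix $x$. We claim that, almost surely, no $y\in Z\setminus\{x\}$ satisfies $\langle y-x,\theta_1\rangle=0$. To exclude $y\in F$, cover $F_m\setminus B(x,1/m)$ by $O(\delta^{-s})$ balls of radius $\delta$. Each meets the hyperplane with probability $O(\delta)$, and we let $\delta\to0$. To exclude $y\notin F$, condition on $\theta_1$. For some $m$ we have $|y|\le m$, and there are $x_2,\dots,x_k\in F_m$ with $|x_i-y|\ge1/m$ and $x_i-y\perp\theta_i$. The possible $(y,x_2,\dots,x_k)$ lie in $O(\delta^{-(d-1)-(k-1)s})$ boxes of size $\delta$, each containing a solution with probability $O(\delta^{k-1})$. Again let $\delta\to0$.

By Fubini's theorem, almost surely $P$ is carried by a $\sigma$-compact set $F'\subset F$ of points with the claimed property. Any $Q$ with the same projections is carried by $Z$ and has its first projection carried by $\langle F',\theta_1\rangle$. Hence it is carried by $F'$, where the first projection is injective. Thus $Q=P$. □

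**Proposition 3.7.** *Let $d\ge3$, and let $P$ be a probability measure on $\mathbb R^d$ that is not concentrated on a set of Hausdorff dimension at most two. Then, for every $k$, almost no $k$-tuple determines $P$.*

*Proof.* Add a further random direction $\theta_0$. Some non-zero compactly supported restriction of $P$ has finite $2$-energy. Under it, almost surely, each pair $(\langle x,\theta_i\rangle,\langle x,\theta_j\rangle)$ with $i\ne j$ has a density [13, Theorem 9.7]. Restrict further so that these densities are bounded. Then, cycling repeatedly through $i=0,\dots,k$, delete the points where the current $i$th marginal density is less than $\eta$. Each value of each projection is deleted at most once, so the total loss is $O(\eta)$. For small $\eta$, there remains a non-zero $\nu\le P$ whose marginal densities take values in $\{0\}\cup[\eta,\infty)$.

Let $E_i$ be conditional expectation given $\langle x,\theta_i\rangle$ in $L^2(\nu)$, with range $V_i$. For $i\ne j$, the operator $E_i:V_j\to V_i$ has a bounded kernel. So the summation map $T:V_1\oplus\dots\oplus V_k\to L^2(\nu)$ has $T^*T$ equal to the identity plus a compact operator. Its range $V$ is therefore closed, and $E_0|_V$ is compact. As $V_0$ is infinite-dimensional, $V\ne L^2(\nu)$.

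Take a bounded $h\notin V$, with orthogonal projection $\sum f_i$ onto $V$. Each $f_i=E_ih-\sum_{j\ne i}E_if_j$ is bounded, so $g:=h-\sum f_i$ is bounded and non-zero. Then $P+g\nu/\|g\|_\infty$ has the same $k$ projections as $P$. □

## 4. Perturbing the projections of a ball

Admissible densities may vanish or be unbounded on small sets. We deal with these sets first and then solve a linear problem. For the latter we use derivatives that annihilate the unwanted projections, which is the device behind [4, Theorem 3.5].

*Proof of Proposition 3.2.* We may take $D$ to be the unit ball, whose projections have density $\sigma(t)=c(1-t^2)^{(d-1)/2}$. Constants $C$ depend only on $d,k,\alpha$. For a small $\tau>0$, put
$$G_i:=\{t:|t|\le1-\tau,\ |m_i(t)-\sigma(t)|\le\tau\sigma(t)\},\qquad N_i:=[-1,1]\setminus G_i .$$
If $\varepsilon$ is small in terms of $\tau$, then $|N_i|\le3\tau$ and $\int_{N_i}m_i\le C\tau$.

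Let $Z$ be the set of $x\in D$ with $\langle x,\theta_i\rangle\in G_i$ for all $i$. For $t\in G_i$, the section $D\cap\{\langle x,\theta_i\rangle=t\}$ has radius at least $\sqrt\tau$. Along it, each other function $\langle x,\theta_j\rangle$ has gradient of length at least $\sqrt\alpha$. Hence
$$|D\setminus Z|\le C\tau,\qquad(1_{D\setminus Z})_{\theta_i}\le C\sqrt\tau\,\sigma\ \text{ on }G_i. \tag{4}$$

For $t\in N_i$, consider the disc of centre $t\theta_i$ and radius $\alpha/2$ in the hyperplane $\langle x,\theta_i\rangle=t$. On this disc, $|\langle x,\theta_j\rangle|\le1-\alpha/2$ for $j\ne i$. On at least half of it, $\langle x,\theta_j\rangle\in G_j$ for all $j\ne i$. Spread the mass $m_i(t)\,dt$ uniformly over this latter part. We obtain a density $g_i$ with $(g_i)_{\theta_i}=m_i1_{N_i}$ and $(g_i)_{\theta_j}\le C\tau\sigma1_{G_j}$ for $j\ne i$.

By Lemma 2.2, there is a polynomial $q$, with $|q|\le C\tau$ on $D$, such that
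$$f_0:=1_ZU_D+\sum_ig_i+q1_Z$$
differs from $U_D$ by an $L$-null function.

Let $\mathcal X$ be the space of tuples $e=(e_1,\dots,e_k)$ of $L$-null functions, with $e_i=0$ off $G_i$ and with $\|e\|_{\mathcal X}:=\max_i\|e_i/\sigma\|_\infty$ finite. The errors $m_i-(f_0)_{\theta_i}$ form an element of $\mathcal X$ of norm at most $C\sqrt\tau$.

We claim that, for each $e\in\mathcal X$, there is an $L$-null function $h$, vanishing off $Z$, with
$$\|h\|_\infty\le C\|e\|_{\mathcal X},\qquad\|e-(h_{\theta_i})_i\|_{\mathcal X}\le C\sqrt\tau\,\|e\|_{\mathcal X}. \tag{5}$$
For small $\tau$, iterating (5) removes the errors at the cost of changing $f_0$ by at most $C\sqrt\tau$ on $Z$. Since $f_0\ge1/|D|-C\tau$ there, the result is non-negative, and the proposition follows.

To prove the claim, let $\|e\|_{\mathcal X}=1$ and fix $i$. As $e_i$ is $(k-2)$-null, it is the $(k-1)$st derivative of a function $F_i$ supported in $[-1+\tau,1-\tau]$. Integrating from the nearer endpoint gives
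$$|F_i^{(n)}(t)|\le C(1-t^2)^{(d-1)/2+k-1-n}\qquad(0\le n\le k-1).$$
Write $x=t\theta_i+z$ with $z\perp\theta_i$. Let $\phi$ be a fixed smooth probability density supported in the unit ball of $\theta_i^\perp$, and set
$$w_i(x):=(1-t^2)^{-(d-1)/2}\phi\bigl(z/\sqrt{1-t^2}\bigr).$$
The derivatives of $w_i$ of order $n\le k-1$ are at most $C(1-t^2)^{-(d-1)/2-n}$. For $j\ne i$, choose $v_j\perp\theta_j$ with $\langle v_j,\theta_i\rangle=1$ and $|v_j|\le C$. Put
$$h_i:=\Bigl(\prod_{j\ne i}\partial_{v_j}\Bigr)\bigl(F_i(t)w_i(x)\bigr).$$
Then $h_i$ is supported in $D$, bounded by $C$, and $L$-null. From the identity $(\partial_vg)_\theta=\langle v,\theta\rangle(g_\theta)'$, we get $(h_i)_{\theta_i}=e_i$ and $(h_i)_{\theta_j}=0$ for $j\ne i$.

Finally, let $h:=1_Z(\sum_ih_i+q')$, with the polynomial $q'$ chosen to make $h$ $L$-null. Then $|q'|\le C\tau$ on $D$, and (5) follows from (4). □

## 5. Construction of models

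Proposition 3.3 is proved by induction on $k$. We start from a *seed*: a piece of $\nu$ in a small cube, together with a mixture having the same moments. In each direction $\theta_i$, their projections differ considerably.

To absorb the difference, we add many much smaller models for the other $k-1$ directions, placed in the slab through the seed orthogonal to $\theta_i$. These models do not depend on $\theta_i$, so their projected positions are nearly equidistributed, and their own errors in the direction $\theta_i$ nearly cancel. Their balls can then take up the error of the seed. This mechanism breaks down at the two faces of the slab, and the seed is shaped so as to take over there.

We need three lemmas. The first provides the shape of the seed.

**Lemma 5.1.** *Given $s>d-1$, $A$, $k$ and $\alpha$, there are $c>0$ and a finite list of configurations $(\varrho;x_0,\dots,x_{2k})$, with $0<\varrho\le1$ and $x_j\in[0,1]^d$, having the following property. Let $\nu\in\mathcal F(s,A)$, let $\theta_1,\dots,\theta_k$ be $\alpha$-separated, and let $u_1,\dots,u_{2k}$ be the vectors $\pm\theta_i$. Then some configuration in the list satisfies*
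$$\nu(B(x_j,\varrho))>c\quad(j\ge0),\qquad\langle x_l-x_j,u_j\rangle<-10\varrho\quad(j\ge1,\ l\ne j).$$

*Proof.* The conditions are open in $(\nu,\theta_1,\dots,\theta_k)$. By compactness, it suffices to find, for one measure and one tuple, points $x_j\in\operatorname{supp}\nu$ with $\langle x_l-x_j,u_j\rangle<0$.

Let $F$ be the set of $x\in\operatorname{supp}\nu$ such that every non-empty open cone with vertex $x$ meets $\operatorname{supp}\nu$ arbitrarily near $x$. The rest of the support splits into countably many sets whose differences avoid an open double cone. Each of these lies in a Lipschitz graph. So $F$ has full measure and is dense in the support, and the cones in question meet $F$ itself arbitrarily near $x$.

Choose $x_0\in F$. Given $x_0,\dots,x_{j-1}$, let $x_l$ be one of them maximizing $\langle\cdot,u_j\rangle$. Choose $x_j\in F$ with $\langle x_j-x_l,u_j\rangle>0$ and, if $l\ge1$, with $\langle x_j-x_l,u_l\rangle<0$. This cone is non-empty because $u_j\ne u_l$. The remaining inequalities hold if $x_j$ is close enough to $x_l$. □

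The second lemma cuts an error into short pieces.

**Lemma 5.2.** *Let $\rho\le1$, let $I$ be an interval with $\rho\le|I|\le K$, and let $G\subset I$ satisfy $|I\setminus G|\le\rho/16$. Let $g\in L^1(I)$ be $L$-null, with $\|g\|\le\lambda$ and $g\ge-\lambda1_G$. Then $g$ is a finite sum of $L$-null functions $g_j$, each supported in a subinterval of length at most $\rho/2$, such that*
$$\sum\|g_j\|\le C\rho^{-L-1}\lambda,\qquad\sum g_j^-\le C\rho^{-L-1}\lambda1_G,\qquad C=C(K,L).$$

*Proof.* Cut $I$ into consecutive intervals $J_1,\dots,J_n$ with lengths in $[\rho/8,\rho/4]$. For $0<j<n$, let $h_j$ be a polynomial times $1_{G\cap J_j}$ having the same moments up to degree $L$ as $g1_{J_1\cup\dots\cup J_j}$. By the remark after (1), we can arrange that $|h_j|\le C\rho^{-L-1}\lambda$. Put $h_0=h_n=0$ and $g_j:=g1_{J_j}+h_{j-1}-h_j$. □

The third lemma carries out the absorption in one direction. We write $\sigma_D:=(U_D)_\theta$, and $H_D$ for the middle half of the projection of $D$.

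**Lemma 5.3.** *Given $K\ge1$ and $\gamma>0$, the following holds for all small enough $\kappa>0$. Put $w:=\kappa^{1/(1+\gamma)}$ and $\rho:=\kappa/K$. Let $I=[t^-,t^+]$ have length at most $K$, and let $I^\pm$ be its two end intervals of length $2w$. Let $R_0,R_1$ be mixtures and $\mu_0,\mu'$ positive measures, whose projections in the direction $\theta$ are densities on $I$. Assume that:*

- *(a) $R_0$ has mass at most $K$, its balls have radius at least $1/K$, and $\mu_0-R_0$ is $L$-null;*
- *(b) $R_0$ contains distinct balls $D^\pm$, of weight at least $1/K$, whose projections end at $t^\pm$, and no other ball of $R_0$ has projection meeting $I^\pm$; also $\int_{I^\pm}(\mu_0)_\theta\le K\sqrt w$, and $(\mu_0)_\theta\ge1/K$ on $I^\pm$ outside a set of measure $Kw^{1+2\gamma}$;*
- *(c) the balls of $R_1$ have radius at least $\rho$, and, for each interval $J\subset[t^-+w,t^+-w]$ of length at most $\rho/2$, those with $J\subset H_D$ have total weight at least $\kappa^{-L-3}$;*
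- *(d) $\mu'-R_0-R_1$ is $L$-null, and $\|(\mu'-\mu_0-R_1)_\theta\|\le\kappa^{L+4}$.*

*Then $\mu'$ matches $R_0+R_1$ in the direction $\theta$.*

*Proof.* All estimates are uniform in the balls, and $o(1)$ refers to $\kappa\to0$. To *distribute* a function $g$ over a family of balls of total weight $a$ means to add $g/a$ to the density assigned to each of them.

We first split $p:=(\mu_0+R_1)_\theta$. Assign $\sigma_D$ to each ball $D$. For $D^\pm$, replace this on $I^\pm$ by $(\mu_0)_\theta/a_{D^\pm}$, and restore the moments by a polynomial on $H_{D^\pm}$, using (1). The change in norm and the size of the polynomial are $O(\sqrt w)$.

Let $g$ be $p$ minus the weighted sum of the assigned densities. It is $L$-null and vanishes on $I^\pm$, and it satisfies $\|g\|\le C$ and $g\ge-C$. Apply Lemma 5.2 on $I^0:=I\setminus(I^-\cup I^+)$, with $G=I^0$, and distribute each piece over the balls provided by (c). Each density changes by a function whose norm and negative part are $O(\kappa^2)$. We obtain non-negative densities $m_D$ with
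$$\sum a_Dm_D=p,\qquad m_D-\sigma_D\ \text{$L$-null},\qquad\|m_D-\sigma_D\|=o(1),\qquad m_D\ge\sigma_D/2\ \text{ on }H_D.$$

We now pass from $p$ to $p':=\mu'_\theta$. Let $G$ be the set of $t\in I$ such that $p'(t)\ge(1-\kappa^2)p(t)$ and, if $t\in I^\pm$, also $(\mu_0)_\theta(t)\ge1/K$. By (c), $p\ge1/K$ on $I^0$. So (b) and (d) give
$$|I\setminus G|\le2Kw^{1+2\gamma}+K\kappa^{L+2}=o(\rho).$$
Put $u:=\min(1,p'/p)$, with $u=1$ where $p=0$, and $\ell_D:=\int(1-u)m_D$. Then
$$\ell_D\le\kappa^2+C|I\setminus G|/\rho+\|m_D-\sigma_D\|=o(1),\qquad\sum a_D\ell_D\le\kappa^{L+4}.$$
By (1), there are polynomials $q_D$, of size at most $C\ell_D/\operatorname{diam}D$, such that
$$m_D':=um_D+q_D1_{G\cap H_D}$$
has the same moments as $\sigma_D$ up to degree $L$. These densities are non-negative and within $o(1)$ of $\sigma_D$ in norm. Moreover $m_D'\ge\sigma_D/4$ on $G\cap H_D$, and $m'_{D^\pm}\ge1/(2K^2)$ on $G\cap I^\pm$.

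The remaining error is
$$p'-\sum a_Dm_D'=(p'-p)^+-\sum a_Dq_D1_{G\cap H_D}.$$
It satisfies the hypotheses of Lemma 5.2 on $I$, with $\lambda=C\kappa^{L+3}$. Give each piece supported in $I^\pm$ to $D^\pm$. Every other piece is supported in $[t^-+w,t^+-w]$, and we distribute it over the balls provided by (c). Each density changes by $O(\kappa^2)$ in norm. The negative part of the change is $O(\kappa^2)$, and it is supported where the density is bounded below by a positive constant. The resulting densities are therefore admissible, and their weighted sum is $p'$. □

*Proof of Proposition 3.3.* Suppose first that $k=0$. Cut the unit cube into small congruent cubes, and let $R$ place the $\nu$-mass of each one uniformly on its inscribed ball. If the cubes and $\nu(E^c)$ are small enough, then Lemma 2.2 gives a polynomial $q^E$, with $|q^E|\le1$, such that $\mu^E:=(1+q^E)\nu|_E$ satisfies (M2). The matrix and right-hand side of the linear system defining $q^E$ are within $O(\nu(E^c))$ of those for $E=\mathbb R^d$. This gives (M1).

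Now let $k\ge1$, and assume the result for $k-1$, for all values of the other parameters.

**Step 1: constants and scales.** Fix $s'\in(d-1,s)$ and $0<\gamma<\min(1,(s'-1)/2)$. Take $c_0$ from Lemma 2.3, and put $c_1:=c_0/8$ and $A':=8^d/c_1$. Choose $M_1\ge M$ with
$$(M_1+1)\gamma/(1+\gamma)\ge2L+10 .$$
Let $C_1$ be the constant given by the induction hypothesis for $(k-1,s',A',M_1,\eta/(4k))$. The other constants are chosen in the following order:

- $K\ge C_1$, as in Step 2;
- $J$, so that every $\kappa\le2^{-J}$ is small enough for what follows, and then $J'$ from Lemma 2.3;
- $\xi>0$, small in terms of all these;
- $N_0$, large in terms of $\xi$, and then $N_1$ from Lemma 2.3.

None of them depends on $\nu$.

Take $n,n'$ from Lemma 2.3. Put $r:=2^{-n}$ and $\kappa:=2^{n-n'}$, and define $w,\rho$ as in Lemma 5.3. From $X_n\cap X_{n'}$, delete the cubes $T$ of level $n'$ in which this set has mass less than $c_1\nu(T)$, or for which $\nu(T)<c_1|T|$. Then do the same at level $n$. The remaining set $X$ has $\nu(X)\ge c_0/2$. For each remaining cube $T$ of either level, the blow-up $\nu_T$ of $\nu|_{X\cap T}$ lies in $\mathcal F(s',A')$, and
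$$\nu(X\cap T)\ge c_1^22^{-dN_1}. \tag{6}$$

Choose $x$ with law $\nu|_X/\nu(X)$, independently of the directions. We shall construct a model, with a uniform constant, on an event of probability at least $1-\eta$. By Fubini's theorem, this suffices.

**Step 2: the seed.** Let $S$ be the level-$n$ cube containing $x$. In this step we use coordinates in which $S$ is the unit cube. Choose $\alpha$ so that the directions are $\alpha$-separated with probability at least $1-\eta/4$. Apply Lemma 5.1 to $\nu_S$, and put $B_j:=B(x_j,\varrho)$.

The list of configurations is finite. So, by Lemma 2.1, with probability at least $1-\eta/4$ we have $[(\nu_S|_B)_{\theta_i}]\le K_0$ for all $i$ and all balls $B$ of the list, where $K_0$ is independent of $\kappa$.

For $j\ge1$, let $p_j:=(\nu_S|_{B_j})_{u_j}$. The set $\{p_j\ge c/4\}$ carries mass at least $c/2$, so its measure is at least $c^2/(4K_0^2)$. Also
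$$\int_{\mathbb R}\int_0^{2w}|p_j(t-h)-p_j(t)|^2\,dh\,dt\le K_0^2(2w)^{1+2\gamma}.$$
Hence this set contains a point $t_j$ such that $p_j\ge c/8$ on $[t_j-2w,t_j]$ outside a set of measure $O(w^{1+2\gamma})$. Let $B_j':=B_j\cap\{\langle\cdot,u_j\rangle\le t_j\}$. Let $D_j\subset\overline B(x_j,3\varrho)$ be a ball of radius $\varrho$ on which the maximum of $\langle\cdot,u_j\rangle$ is $t_j$.

As in the case $k=0$, approximate $\nu_S|_{B_0}$ by a mixture $R_{00}$ in $B(x_0,3\varrho)$. Put
$$R_0:=R_{00}+\beta\sum_{j\ge1}U_{D_j},\qquad\mu_0^E:=(1+q^E)\nu_S|_{B_0\cap E}+\beta\sum_{j\ge1}\nu_S|_{B_j'\cap E}.$$
If the mesh, $\beta$ and $\nu_S(E^c)$ are small, independently of $\kappa$, then Lemma 2.2 gives $q^E$, with $|q^E|\le1$, making $\mu_0^E-R_0$ $M$-null. As before, $\|\mu_0^E-\mu_0\|=O(\nu_S(E^c))$, where $\mu_0:=\mu_0^{\mathbb R^d}$.

On all the parts of the seed with index different from $j$, we have $\langle\cdot,u_j\rangle\le t_j-6\varrho$. If $u_j=\theta_i$ and $u_{j'}=-\theta_i$, put $I_i:=[-t_{j'},t_j]$. Then the seed projects into $I_i$, and conditions (a) and (b) of Lemma 5.3 hold in the direction $\theta_i$, with a constant $K\ge C_1$ independent of $\kappa$. The interval $I_i$ lies within distance $b:=\sqrt d+1$ of $\langle x,\theta_i\rangle$.

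**Step 3: equidistribution.** We return to the original coordinates. Fix $i$, write $\theta:=\theta_i$, and condition on the other directions.

For each level-$n'$ cube $T$ such that $\nu_T$ has a $(C_1,M_1)$-model for the other directions, choose one in a Borel manner and transport it back to $T$. Call it $(\mu_T,R_T)$, and let $D_T$ be a ball of $R_T$ of weight at least $1/C_1$. The probability that $x$ lies in none of these cubes is at most $\eta/(4k)$.

For $y\in X\cap T$, let $\omega_y$ and $z_y$ be the images of $\mu_T-R_T$ and of the centre of $D_T$ under $z\mapsto(z-y)/(\kappa r)$. The points $z_y$ are bounded. Each $\omega_y$ is an $M_1$-null difference of two probability measures that satisfy the hypothesis of Lemma 2.1, with exponent $s'$ and a fixed constant.

The set of all such differences is totally bounded for the seminorm $\int\|\omega_\theta\|\,d\theta$. Indeed, mollifying at scale $h$ moves each of them by $O(h^\gamma)$, and the mollified measures are relatively compact in $L^1$. So there is a fixed finite list of pairs $(\omega^l,z^l)$, $l\le N(\xi)$, of the same kind, and a partition of the points $y$ into classes $Y_l$, such that
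$$\int\|(\omega_y-\omega^l)_\theta\|\,d\theta\le\xi,\qquad|z_y-z^l|\le\xi\qquad(y\in Y_l).$$
The classes do not depend on $\theta$.

Let $f_l:=(\nu|_{Y_l})_\theta$. Now let $l$ be the class of $x$, and $t:=\langle x,\theta\rangle$. Almost surely $f_l(t)>0$. Define
$$\lambda:=\frac{1}{rf_l(t)}\,\nu|_{Y_l\cap\{|\langle\cdot,\theta\rangle-t|\le br\}},$$
and consider the two quantities
$$V_1:=\int_{-b}^b\Bigl|\frac{f_l(t+rv)}{f_l(t)}-1\Bigr|\,dv,\qquad V_2:=\int\|(\omega_y-\omega^l)_\theta\|\,d\lambda(y).$$
We set them equal to zero if $x$ has no class.

Given $\theta$, the pair $(l,t)$ has density $f_l(t)/\nu(X)$. The denominators therefore cancel when we take expectations over $(x,\theta)$. Lemma 2.1 gives $\mathbb EV_1\le CN(\xi)r^\gamma$, which is at most $\xi$ if $N_0$ is large. Fubini's theorem gives $\mathbb EV_2\le2b\xi$. So
$$V_1\le\sqrt\xi,\qquad V_2\le\sqrt\xi, \tag{7}$$
except with probability $(2b+1)\sqrt\xi\le\eta/(4k)$.

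We do this for each $i$. The events excluded in Steps 2 and 3 have total probability at most $\eta$. We also assume, as holds almost surely, that each $\nu_{\theta_i}$ has a density.

**Step 4: the small models.** We use the coordinates of Step 2 again, with $\theta=\theta_i$ and $I_i=[t^-,t^+]$. By (7), $\int_{I_i}|\lambda_\theta-1|\le\sqrt\xi$.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $[t^-+w/4,t^+-w/4]$, equal to one on $[t^-+w/2,t^+-w/2]$, and with $|\chi^{(M_1+1)}|\le Cw^{-M_1-1}$. Put $W:=\kappa^{-L-5}$ and
$$a_T:=W\int_T\chi(\langle y,\theta\rangle)\,d\lambda(y),\qquad R_i:=\sum_Ta_TR_T,\qquad\mu_i^E:=\sum_Ta_T\mu_T^E .$$
Write $\mu_i:=\mu_i^{\mathbb R^d}$. Since $\kappa=o(w)$, these measures project into $I_i$.

For $y\in X\cap T$, the measure $\mu_T-R_T$ is $\omega_y$ dilated by $\kappa$ and translated by $y$. So, by (7), $(\mu_i-R_i)_\theta$ is within $3W\sqrt\xi$ in norm of $W\chi*e$, where $e$ is $(\omega^l)_\theta$ dilated by $\kappa$. As $e$ is $M_1$-null, Taylor's formula gives
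$$\|\chi*e\|\le C(\kappa/w)^{M_1+1}\le C\kappa^{2L+10}.$$
Thus, by the choice of $J$ and then of $\xi$,
$$\|(\mu_i-R_i)_\theta\|\le\tfrac12\kappa^{L+4}. \tag{8}$$

Next we verify condition (c) of Lemma 5.3 for $R_i$. Its balls have radius at least $\kappa/C_1\ge\rho$. Take an interval as in (c), with midpoint $a$. Consider the points $y\in Y_l$ such that
$$|\langle y+\kappa z^l,\theta\rangle-a|\le\rho/8 .$$
They have $\lambda$-measure at least $\rho/4-\sqrt\xi\ge\rho/8$, and $\chi(\langle y,\theta\rangle)=1$ at each of them. If such a point lies in $T$, then the centre of $D_T$ projects to within $\rho/4$ of $a$, so $H_{D_T}$ contains the interval. These balls have total weight at least $W\rho/(8C_1)\ge\kappa^{-L-3}$, as required.

**Step 5: conclusion.** Put
$$R:=R_0+R_1+\dots+R_k,\qquad\mu^E:=\mu_0^E+\mu_1^E+\dots+\mu_k^E .$$
By (6), each $\nu_T$, transported back to its cube, is at most a fixed multiple of $\nu$. Also $\sum_Ta_T\le(2b+1)W$ for each $i$. Hence all these measures are defined once $\nu(E^c)$ is less than a fixed constant. They are then dominated by a fixed multiple of $\nu|_E$, and $\|\mu_j^E-\mu_j\|=O(\nu(E^c))$ for $0\le j\le k$. This gives (M1), and (M2) holds because $M_1\ge M$.

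Fix $i\ge1$. If $\nu(E^c)$ is less than a further fixed constant, then (8) gives condition (d) of Lemma 5.3 for $\mu':=\mu_0^E+\mu_i^E$ and the mixtures $R_0,R_i$. So $\mu_0^E+\mu_i^E$ matches $R_0+R_i$ in the direction $\theta_i$. For $j\ne0,i$, the measure $\mu_j^E$ matches $R_j$ in the direction $\theta_i$, since it is built from models for all the directions other than $\theta_j$. Adding, we obtain (M3).

Since $n'\le N_1$, the number, positions and radii of the balls satisfy uniform bounds. The mass of $R$ lies between two fixed positive constants. Dividing by this mass completes the induction. □

## 6. Application: Tests with finitely many directions

To test whether a sample of size $n$ comes from $P_0$, the procedure of [4, §5] computes the Kolmogorov–Smirnov statistic $D_n(\theta)$ of the data projected in a random direction. In practice one draws $k$ directions and uses $D_n^k:=\max_iD_n(\theta_i)$. Directions obtained from a non-degenerate gaussian law on $\mathbb R^d$ have the same null sets as uniform ones, so our results apply to them.

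Under the Carleman condition on $P_0$, this test is almost surely consistent against each alternative fixed in advance [4, Theorem 5.1]. One may ask for more, namely that a single draw of the directions should work against all alternatives at once.

**Theorem 6.1.** *Let $P_0$ be a Borel probability measure on $\mathbb R^d$, where $d\ge2$.*

(a) *Suppose that $P_0$ is singular and vanishes on sets of Hausdorff dimension at most $d-1$. Then, for every $k$ and almost every $k$-tuple, there is a law $Q$, mutually singular with $P_0$, under which each $D_n(\theta_i)$ has exactly its null distribution for every $n$. A test of level $a$ that rejects when $D_n^k$ exceeds a critical value has power at most $ka$ against $Q$.*

(b) *Suppose that $P_0$ is not concentrated on a set of Hausdorff dimension at most $\min(d-1,2)$. Then, for every $k$ and almost every $k$-tuple, there is a law $Q\ne P_0$ under which $D_n^k\to0$ almost surely.*

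*Proof.* (a) Take $Q$ from Theorem 3.1. The law of $D_n(\theta_i)$ depends on $Q$ only through $Q_{\theta_i}$. So each of the $k$ statistics exceeds the critical value with probability at most $a$.

(b) Take $Q$ from Corollary 3.5 or Proposition 3.7, and apply the Glivenko–Cantelli theorem to each projection. □

If instead $P_0$ is concentrated on a set of packing dimension less than one, and $k$ is large, then Proposition 3.6 shows that almost every tuple gives $\lim D_n^k>0$ almost surely under every $Q\ne P_0$. For planar null distributions whose Hausdorff and packing dimensions agree, the question is thus decided in every dimension other than one.

## References

[1] Barański, K., Gutman, Y. and Śpiewak, A. (2023). Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918.

[2] Bélisle, C., Massé, J.-C. and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *Ann. Probab.* **25**, 767–786.

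[3] Cramér, H. and Wold, H. (1936). Some theorems on distribution functions. *J. London Math. Soc.* **11**, 290–294.

[4] Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* **20**, 201–209. Numbering refers to the preprint version.

[5] Falconer, K. (1997). *Techniques in Fractal Geometry*, Wiley, Chichester.

[6] Gilbert, W. M. (1955). Projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* **6**, 195–198.

[7] Gröchenig, K. and Jaming, P. (2016). The Cramér–Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs. arXiv:1608.06738.

[8] Gutmann, S., Kemperman, J. H. B., Reeds, J. A. and Shepp, L. A. (1991). Existence of probability measures with given marginals. *Ann. Probab.* **19**, 1781–1797.

[9] Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Math. Acad. Sci. Hungar.* **7**, 403–410.

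[10] Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* **15**, 153–155.

[11] Kechris, A. S. (1995). *Classical Descriptive Set Theory*, Springer, New York.

[12] Marstrand, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.* (3) **4**, 257–302.

[13] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge.

[14] Rényi, A. (1952). On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* **3**, 131–142.

[15] Tanguy, E., Flamary, R. and Delon, J. (2024). Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance. *C. R. Math.* **362**, 1121–1129.
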